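# ON WHICH DECOMPOSITIONS IS DECOMPOSE-THEN-OPTIMIZE WELL POSED? FORCE BALANCE AT JUNCTIONS AND POWER DIAGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decompose-then-optimize method of Cocquet, Gander and Vieira for elliptic optimal control, the interface fluxes are additional controls, and the jumps of the state are treated by an augmented Lagrangian. We ask for which decompositions and penalties the resulting subproblems have minimizers. We answer this for their model problem on convex polygons and polyhedra with piecewise flat interfaces. Regard the reciprocal of the penalty as a surface tension. The iteration with fixed penalties, exact solves and zero initial multiplier exists for all data if and only if the tensions are in equilibrium wherever interfaces meet each other or a side of the domain. It then converges geometrically in the broken $H^1$ norm. Otherwise its first subproblem has no minimizer for generic targets. For piecewise constant penalties, equilibrium means that the decomposition is a power diagram, that the penalties are the reciprocal distances between the sites, and that the sites are aligned along each side of the domain. A penalty that blows up at the junctions restores equilibrium on every such decomposition. Finally, for bounded penalties and targets and linear finite elements on quasi-uniform meshes, nonexistence makes the energy of the discrete iterate diverge like $|\log h|$, with a constant that we compute.

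**Key words.** Domain decomposition, Optimal control, Augmented Lagrangian, Cross points, Power diagrams

**MSC codes.** 49M27, 49J20, 65N55, 52C22

## 1. Introduction.

For the optimal control problem

$$\min_{y,u}\ \mathcal J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\quad\text{s.t.}\quad-\Delta y=f+u\ \text{ in }\Omega,\quad y|_{\partial\Omega}=0, \tag{1.1}$$

a domain decomposition (DD) method can be derived either from the optimality system or from the minimization problem itself. Cocquet, Gander and Vieira [8] take the second route, which they call *decompose-then-optimize*. They treat the Neumann data $g\in H^{-1/2}$ on the interfaces as new controls, and impose the continuity of the state by a multiplier and an $L^2$ penalty with weights $\rho_{ij}$. A quadratic penalty was used earlier in [12], and the strategy has been taken up for other problems in [7, 10].

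The augmented cost sees the state and its jumps only through $L^2$ norms, so it is not coercive in $g$. The existence of a minimizer is asserted in [8, Theorem 3.1] on the basis of strict convexity, which yields only uniqueness. We will see that the assertion fails for a square cut in two by a slightly tilted line, while the iteration is well defined if the cut is exactly vertical. This raises our question: *on which decompositions, and for which penalties, does the iteration exist?*

The answer is a law of statics. Let each interface pull on its boundary with tension $1/\rho_{ij}$. We call the decomposition *balanced* if the resultant vanishes at every interior junction and is normal to the wall at every junction lying inside a side of $\Omega$. For a convex polygon or polyhedron $\Omega$, piecewise flat interfaces, fixed penalties and exact solves, we prove the following.

* The iteration started from the zero multiplier exists for all data if and only if the decomposition is balanced (Theorem 3.2). It then converges geometrically in the control space of [8]. Such convergence is a hypothesis in [8, Proposition 3.6].
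* With piecewise constant penalties, the balanced decompositions are the power diagrams with $\rho_{ij}=1/|x_i-x_j|$ whose sites $x_j$ satisfy an alignment condition at the boundary (Theorem 3.5). The convergence estimates then depend on the decomposition only through the diameter of the set of sites (Theorem 3.7).
* For bounded penalties and targets, and linear elements on quasi-uniform meshes, the broken $H^1$ seminorm of the $k$th discrete iterate is $(B_k|\log h|)^{1/2}+O(1)$. The constant $B_k$ is explicit, and it vanishes exactly when the $k$th continuous subproblem is solvable (Theorem 4.1).

The mechanism is the following. The jump produced in one step is $1/\rho$ times the normal derivative of a single function $q\in H^2(\Omega)$. The jumps of a piecewise $H^1$ function must add up to zero around a cross point. Hence $(\sum_l n_l/\rho_l)\cdot\nabla q$ has to vanish there, and the vector in parentheses is the resultant force turned by a right angle.

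The closest results we know are due to Chaudet-Dumas and Gander. They show that the Dirichlet-Neumann and Neumann-Neumann methods become ill posed on a square divided into four squares, and they repair the methods using the symmetry of this configuration [4, 5, 6]. For the method of [8] we obtain a necessary and sufficient condition, for any number of subdomains and without symmetry. We also use three known ideas. Interface controls have been sought in a completed space before [9]. The equivalence between positive equilibrium stresses, convex liftings and power diagrams is Maxwell's correspondence [14, 1, 2, 17]. The logarithmic energy of a vortex is familiar from Ginzburg-Landau theory [3].

Section 2 describes the method and a relaxation which is always solvable. In Section 3 we decide when the relaxed solution solves the original subproblem. Section 4 treats finite elements, and we conclude in Section 5. Two technical lemmas are proved in the appendices.

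**Notations.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Gamma$ for those of $L^2(\Gamma)$, where $\Gamma$ is the union of the interfaces. Gradients are taken subdomain by subdomain. The constant $C_\Omega$ depends only on $\Omega$. The constant in $A\lesssim B$ may also depend on the decomposition, the penalty and $\alpha$.

## 2. The decompose-then-optimize method and its relaxation.

Throughout, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron, $\alpha>0$ and $f,y_d\in L^2(\Omega)$. The solution of (1.1) is $(y^*,u^*)$. The subdomains $\Omega_1,\dots,\Omega_J$, $J\ge2$, are disjoint connected Lipschitz polygons or polyhedra whose closures cover $\overline\Omega$.

We fix a conforming triangulation $\mathcal T_0$ of $\Omega$ that resolves the subdomains. A *face* is a $(d-1)$-simplex of $\mathcal T_0$ that separates two subdomains, so $\Gamma$ is the union of the faces. A *junction* is a $(d-2)$-simplex of $\mathcal T_0$, that is, a vertex if $d=2$ and an edge if $d=3$. A *side* is a $(d-1)$-dimensional facet of $\Omega$. Each face carries a unit normal $n$, and the jump $[y]$ is the trace of $y$ from the subdomain that $n$ leaves minus the trace from the one that it enters.

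The penalty is a function $\rho$ on $\Gamma$. We assume that the *tension*

$$\sigma:=1/\rho$$

is Lipschitz on each face and positive in its relative interior. In [8], $\rho$ is constant on each interface. We define

$$X:=\{y\in L^2(\Omega):\ y|_{\Omega_j}\in H^1(\Omega_j)\ \forall j,\ y|_{\partial\Omega}=0\},\qquad [X]:=\{[y]:y\in X\},$$

$$\mathcal A:=\{(y,u)\in X\times L^2(\Omega):\ (\nabla y,\nabla v)=(f+u,v)\ \ \forall v\in H^1_0(\Omega)\}.$$

The constraint in $\mathcal A$ says that $-\Delta y=f+u$ in each subdomain and that the normal derivatives match across $\Gamma$. Their common value is the control $g$ of [8]. For two subdomains that both border $\partial\Omega$, the map $(u,g)\mapsto(y,u)$ is an affine homeomorphism from the control space of [8] onto $\mathcal A$. Keeping $y$ as the unknown also allows for floating subdomains.

For a multiplier $\lambda\in L^2(\Gamma)$, the subproblem is

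$$\min_{(y,u)\in\mathcal A}\ \mathcal J(y,u)+\langle\lambda,[y]\rangle+\frac12\int_\Gamma\rho\,[y]^2. \tag{2.1}$$

We study the iteration

$$\lambda^0=0,\qquad (y^k,u^k)\text{ solves (2.1) with }\lambda=\lambda^{k-1},\qquad\lambda^k=\lambda^{k-1}+\rho[y^k]. \tag{2.2}$$

This is the version with exact solves and fixed penalty considered in [8, Section 3.3].

We need the following regularity result for convex polygons [11, Chapter 4] and convex polyhedra [15, Section 4.3]. *There is $s\in(2,3)$ such that $\Delta:W^{2,t}(\Omega)\cap W^{1,t}_0(\Omega)\to L^t(\Omega)$ is an isomorphism for $t\in\{s',2,s\}$, where $s'=s/(s-1)$.* We fix such an $s$ and put $W:=H^2(\Omega)\cap H^1_0(\Omega)$. Green's formula reads

$$(\nabla z,\nabla q)=-(z,\Delta q)+\langle[z],\partial_nq\rangle\qquad\forall z\in X,\ q\in W. \tag{2.3}$$

For $u\in L^2(\Omega)$ and $\varphi\in L^2(\Gamma)$, we therefore define the state with jump $\varphi$ as the unique $y=y(u,\varphi)\in L^2(\Omega)$ such that

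$$-(y,\Delta q)+\langle\varphi,\partial_nq\rangle=(f+u,q)\qquad\forall q\in W. \tag{2.4}$$

**Lemma 2.1.** (i) *If $(y,u)\in\mathcal A$, then $y=y(u,[y])$. Conversely, if $z\in X$ and $y=y(u,[z])$, then $(y,u)\in\mathcal A$, $[y]=[z]$ and $\|\nabla y\|\le\|\nabla z\|+C_\Omega\|f+u\|$.*

(ii) *For all $u$ and $\varphi$, $\|y(u,\varphi)\|_{L^s(\Omega)}\lesssim\|f+u\|+\|\varphi\|_\Gamma$.*

*Proof.* The first claim follows from (2.3). Given $z\in X$, let $v\in H^1_0(\Omega)$ solve $(\nabla v,\nabla w)=(f+u,w)-(\nabla z,\nabla w)$ for all $w\in H^1_0(\Omega)$. Then $(z+v,u)\in\mathcal A$, so $z+v=y(u,[z])$. The bound holds because $z+v$ is $z$, minus its energy projection onto $H^1_0(\Omega)$, plus the solution of the Dirichlet problem with source $f+u$.

Since $s'>3/2$, the Sobolev and trace inequalities give $\|q\|+\|\partial_nq\|_\Gamma\lesssim\|q\|_{W^{2,s'}}\lesssim\|\Delta q\|_{L^{s'}}$. Thus (ii) follows from (2.4) by duality. ∎

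Let $L^2_\rho\subset L^2(\Gamma)$ be the Hilbert space of functions with $\int_\Gamma\rho\varphi^2<\infty$. The *relaxed subproblem* is

$$\min_{(u,\varphi)\in L^2(\Omega)\times L^2_\rho}\ \mathcal J(y(u,\varphi),u)+\langle\lambda,\varphi\rangle+\frac12\int_\Gamma\rho\varphi^2. \tag{2.5}$$

**Lemma 2.2.** *Problem (2.5) has a unique solution $(u,\varphi)$. It is characterized by the existence of $p\in W$ with*

$$\Delta p=y(u,\varphi)-y_d,\qquad\alpha u=p,\qquad\lambda+\rho\varphi=-\partial_np. \tag{2.6}$$

*Problem (2.1) has a solution if and only if $\varphi\in[X]$, and its only solution is then $(y(u,\varphi),u)$.*

*Proof.* The cost in (2.5) is continuous, strictly convex and coercive. Define $p\in W$ by the first equation in (2.6). By (2.4), a variation satisfies $(\delta y,\Delta p)=\langle\delta\varphi,\partial_np\rangle-(\delta u,p)$. The derivative of the cost is therefore $(\alpha u-p,\delta u)+\langle\lambda+\rho\varphi+\partial_np,\delta\varphi\rangle$, which gives (2.6).

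By Lemma 2.1, (2.1) is (2.5) restricted to $\varphi\in[X]$. The space $[X]$ contains the smooth functions with compact support in the interiors of the faces, and these are dense in $L^2_\rho$. The two problems thus have the same infimum, and the last claim follows. ∎

Replacing (2.1) by (2.5) and $[y^k]$ by $\varphi^k$ in (2.2), we obtain the *relaxed iterates* $(y^k,u^k,\varphi^k,p^k,\lambda^k)$. They always exist, and they agree with those of (2.2) for as long as the latter exist. With $p^0:=0$, (2.6) gives

$$\lambda^k=-\partial_np^k,\qquad\varphi^k=\sigma\,\partial_n(p^{k-1}-p^k). \tag{2.7}$$

Their convergence follows from the usual proximal point form of the method of multipliers [16]. On $W$, define

$$a(p,q):=(\Delta p,\Delta q)+\alpha^{-1}(p,q),\qquad b(p,q):=\langle\sigma\partial_np,\partial_nq\rangle,$$

$$\|q\|_a^2:=a(q,q),\qquad\kappa:=\sup_{q\ne0}\frac{b(q,q)}{a(q,q)},\qquad R:=\frac\kappa{1+\kappa}<1.$$

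The adjoint state of (1.1) is $p^*=\alpha u^*\in W$, with $\Delta p^*=y^*-y_d$.

**Lemma 2.3.** *For $k\ge1$, the relaxed iterates satisfy*

$$\big(\|y^k-y^*\|^2+\alpha\|u^k-u^*\|^2\big)^{1/2}\le R^k\|p^*\|_a,\qquad\|p^k-p^{k-1}\|_a\le R^{k-1}\|p^*\|_a.$$

*Proof.* Let $e^k:=p^k-p^*$. For $k\ge1$ we have $y^k-y^*=\Delta e^k$ and $u^k-u^*=e^k/\alpha$, so the first quantity to be estimated is $\|e^k\|_a$. Subtracting the equations (2.4) for $y^k$ and for $y^*=y(u^*,0)$, and using (2.7), we get

$$a(e^k,q)+b(e^k-e^{k-1},q)=0\qquad\forall q\in W.$$

Define $T$ by $a(Tp,q)=b(p,q)$. It is self-adjoint on $(W,a)$, with spectrum in $[0,\kappa]$. The estimates follow from $e^k=(I+T)^{-1}Te^{k-1}$ and $e^{k-1}-e^k=(I+T)^{-1}e^{k-1}$. ∎

## 3. Well-posedness and convergence analysis.

### 3.1. Existence of the iterates.

A junction $E$ is an *interior junction* if its relative interior lies in $\Omega$. It is a *boundary junction* if its relative interior lies in the relative interior of a side, and a *corner junction* otherwise. The opening angle $\theta_E$ of $\Omega$ at $E$ is respectively $2\pi$, $\pi$, or less than $\pi$.

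Let $S_1,\dots,S_m$ be the faces containing $E$ (possibly none), and let $\sigma_l:=\sigma|_{S_l}$. Let $\tau_l$ be the unit vector that is tangent to $S_l$, orthogonal to $E$, and points from $E$ into $S_l$. The resultant force on $E$ is

$$F_E(x):=\sum_{l=1}^m\sigma_l(x)\tau_l,\qquad x\in E.$$

**Definition 3.1.** *The decomposition with its penalty is balanced if $F_E=0$ on every interior junction and $F_E$ is normal to $\partial\Omega$ on every boundary junction.*

We use cylindrical coordinates $(r,\theta,\xi)$ around $E$, with $0<\theta<\theta_E$ and without $\xi$ if $d=2$. The faces $S_l$ lie at angles $0<\theta_1<\dots<\theta_m<\theta_E$. We orient them by $n_l:=e_\theta$, the angular unit vector, and put

$$N_E:=\sum_{l=1}^m\sigma_ln_l.$$

This is $F_E$ turned by a right angle. Balance thus means $N_E=0$ on interior junctions and $N_E\cdot\nu=0$ on boundary junctions, where $\nu$ is the outer normal of $\Omega$. Since $s>2$, the gradient of a function in $W^{2,s}(\Omega)$ has a trace in $L^2(E)$, which for $d=2$ is its value at the point $E$.

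**Theorem 3.2.** (i) *Suppose the decomposition is balanced. Then (2.1) has a solution if and only if $\sigma\lambda\in[X]$. For all $f,y_d\in L^2(\Omega)$, every step of (2.2) has a unique solution, and*

$$\|\nabla(y^k-y^*)\|+\|y^k-y^*\|+\|u^k-u^*\|\lesssim R^{k-1}\|p^*\|_a.$$

(ii) *Suppose it is not balanced, and fix any $f\in L^2(\Omega)$ and $\lambda\in L^2(\Gamma)$. The targets $y_d\in L^s(\Omega)$ for which (2.1) has a solution lie in a proper closed affine subspace of $L^s(\Omega)$. In particular, (2.1) has no solution for an open dense set of targets in $L^s(\Omega)$.*

(iii) *If $y_d\in L^s(\Omega)$ and $N_E\cdot\nabla u^*$ does not vanish identically on some junction $E$, then some step of (2.2) has no solution.*

By (2.7), we have to decide when $\sigma\partial_nq$ is the jump of a function in $X$. This is done by the next lemma, which is proved in Appendix A.

**Lemma 3.3.** (i) *If the decomposition is balanced, then for each $q\in W$ there is $z\in X$ with $[z]=\sigma\partial_nq$ and $\|\nabla z\|\lesssim\|\Delta q\|$.*

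(ii) *For any decomposition and $q\in W\cap W^{2,s}(\Omega)$, we have $\sigma\partial_nq\in[X]$ if and only if $N_E\cdot\nabla q=0$ on every junction $E$.*

*Proof of Theorem 3.2.* (i) By (2.6), $\varphi=-\sigma\lambda-\sigma\partial_np$, and $\sigma\partial_np\in[X]$ by Lemma 3.3(i). The first claim follows from Lemma 2.2. By (2.7) and Lemma 3.3(i), $\varphi^k=[z^k]$ for some $z^k\in X$ with $\|\nabla z^k\|\lesssim\|p^k-p^{k-1}\|_a$. Hence every step is solvable. Lemma 2.1(i), applied with $f=0$ to the error, gives

$$\|\nabla(y^k-y^*)\|\le\|\nabla z^k\|+C_\Omega\|u^k-u^*\|, \tag{3.1}$$

and we conclude with Lemma 2.3.

(ii) For $w\in L^s(\Omega)$, let $Pw$ be the function $p$ in (2.6) for the data $f=0$, $\lambda=0$, $y_d=w$. Comparing the minimizer with $(u,\varphi)=(0,0)$ gives $\|u\|+\|\varphi\|_\Gamma\lesssim\|w\|$. By Lemma 2.1(ii), $P:L^s(\Omega)\to W^{2,s}(\Omega)$ is a bounded linear map. Its range contains every smooth $q\in W$, since (2.6) holds with $p=q$ for

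$$w:=y(q/\alpha,-\sigma\partial_nq)-\Delta q\in L^s(\Omega).$$

Choose a point $x_0$ in the relative interior of a junction $E$ at which balance fails. Let $\zeta$ be a smooth cutoff with small support, equal to one near $x_0$. Put $q=\zeta\,N_E(x_0)\cdot x$ if $E$ is an interior junction, and $q=\zeta\,(x-x_0)\cdot\nu$ if it is a boundary junction. Then $q\in W$ and $N_E\cdot\nabla q\ne0$ at $x_0$. So the bounded linear map

$$L:L^s(\Omega)\to L^2(E),\qquad Lw:=N_E\cdot\nabla Pw,$$

is not zero. Suppose that (2.1) is solvable for two targets $y_d,y_d'\in L^s(\Omega)$. By linearity of (2.6), the two jumps differ by $-\sigma\partial_nP(y_d-y_d')$, which therefore belongs to $[X]$. Lemma 3.3(ii) gives $y_d-y_d'\in\ker L$.

(iii) By Lemma 2.1(ii), $p^*$ and all $p^k$ belong to $W^{2,s}(\Omega)$. Together with (2.7) and Lemma 2.3, it also gives

$$\|\Delta(p^k-p^*)\|_{L^s}\lesssim\|u^k-u^*\|+\|\varphi^k\|_\Gamma\to0.$$

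If all steps were solvable, (2.7) and Lemma 3.3(ii) would give $N_E\cdot\nabla p^k=N_E\cdot\nabla p^{k-1}=\dots=0$ on $E$. In the limit, $\alpha N_E\cdot\nabla u^*=0$ on $E$, a contradiction. ∎

**Example 3.4.** Let $\Omega=(0,1)^2$, $f=0$ and $y_d=\sin(\pi x_1)\sin(\pi x_2)$, so that $u^*=2\pi^2(1+4\pi^4\alpha)^{-1}y_d$. Cut $\Omega$ along the segment from $(\frac12-\varepsilon,0)$ to $(\frac12+\varepsilon,1)$, and take any constant $\rho>0$. For $\varepsilon=0$ the decomposition is balanced. For $0<\varepsilon<\frac12$, the vector $\nabla u^*$ at the lower endpoint is vertical and nonzero, and $N_E$ is not horizontal. By Theorem 3.2(iii), the iteration reaches a multiplier in $L^2(\Gamma)$ for which (2.1) has no solution. This is a counterexample to the existence statement in [8, Theorem 3.1].

### 3.2. Piecewise constant penalties and power diagrams.

The *power diagram* of distinct sites $x_1,\dots,x_J\in\mathbb R^d$ with weights $w_j\in\mathbb R$ has the cells

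$$P_j:=\{x\in\Omega:\ |x-x_j|^2-w_j<|x-x_i|^2-w_i\ \ \forall i\ne j\}.$$

Equivalently, $P_j$ is the set where the $j$th of the affine functions $x_i\cdot x-c_i$, with $c_i=(|x_i|^2-w_i)/2$, is strictly the largest. Equal weights give the Voronoi diagram.

**Theorem 3.5.** *Let $\rho$ be constant on each face. The iteration (2.2) exists for all $f,y_d\in L^2(\Omega)$ if and only if there are sites $x_j$ and weights $w_j$ such that*

(a) *$\Omega_j=P_j$ for all $j$;*

(b) *$\rho=1/|x_i-x_j|$ on every face between $\Omega_i$ and $\Omega_j$;*

(c) *for each side $\Pi$, with normal $\nu_\Pi$, the number $x_j\cdot\nu_\Pi$ is the same for all subdomains that border $\Pi$ along a set of dimension $d-1$.*

*Proof.* By Theorem 3.2, we must show that (a)-(c) is equivalent to balance. This is Maxwell's correspondence. We include the argument in order to keep track of the boundary.

Assume (a)-(c). On a face with normal $n$ pointing from $\Omega_i$ to $\Omega_j$, (a) shows that $x_j-x_i$ is a positive multiple of $n$. By (b),

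$$x_j-x_i=\sigma n. \tag{3.2}$$

The sum $N_E$ thus telescopes. It is zero at an interior junction. At a boundary junction it is the difference of the sites of the last and first subdomains around $E$, so $N_E\cdot\nu=0$ by (c).

Conversely, assume balance. Along a polygonal path in $\Omega$ that avoids the junctions and crosses faces transversally, add up the vectors $\sigma n$, with $n$ pointing in the direction of crossing. A closed path can be contracted along straight lines to a generic point of $\Omega$. During the contraction the sum changes only when the path passes through an interior junction $E$, and then by $\pm N_E=0$. So the sum depends only on the endpoints. As the subdomains are connected, this defines vectors $x_j$ satisfying (3.2).

The field equal to $x_j$ on $\Omega_j$ has no tangential jumps. It is thus the gradient of a Lipschitz function $\psi$, with $\psi=x_j\cdot x-c_j$ on $\Omega_j$. Along a generic segment with direction $e$, the slope of $\psi$ increases by $\sigma|n\cdot e|>0$ at each face crossed. Hence $\psi$ is convex and the $x_j$ are distinct. It follows that $\psi=\max_i(x_i\cdot x-c_i)$ and $\Omega_j\subset P_j$. Since the $P_j$ are open and disjoint and the $\overline{\Omega_j}$ cover $\Omega$, we get (a). Property (b) follows from (3.2).

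Finally, any two $(d-1)$-simplices of $\mathcal T_0$ in a side are joined by a chain in which neighbors share a boundary junction. So $N_E\cdot\nu=0$ at these junctions gives (c). ∎

Theorems 3.2 and 3.5 settle the usual configurations with piecewise constant penalties.

* No choice of penalties works if some subdomain is not convex, or if three faces form a T, as in a brick wall.
* With two subdomains, the interface must be flat and orthogonal to every side that it divides.
* With one common penalty, three faces must meet at $120^\circ$, and a single face must meet a side at $90^\circ$, as soap films do.
* The strips used in the experiments of [8] are balanced for arbitrary $\rho_{ij}$.
* A Cartesian decomposition of a box is balanced if and only if $\rho$ is constant along each complete grid line or plane. Raising a single $\rho_{ij}$ next to a cross point, which [8, Algorithm 2.1] permits, destroys balance.

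**Remark 3.6** (A remedy for arbitrary decompositions). On each face $S$, with relative boundary $\partial S$, take

$$\rho(x)=\frac{\rho_0}{\operatorname{dist}(x,\partial S)},\qquad\rho_0>0.$$

The tension vanishes on all junctions, so every decomposition of Section 2 becomes balanced. By Theorem 3.2(i), the iteration then exists and converges geometrically in the broken $H^1$ norm.

### 3.3. Convergence on power diagrams.

The constants in Theorem 3.2(i) depend on the decomposition. On power diagrams this dependence reduces to one number.

**Theorem 3.7.** *Assume (a)-(c) of Theorem 3.5, and let $D:=\max_{i,j}|x_i-x_j|$. Then*

$$R\le\frac{C_\Omega D\alpha^{1/4}}{1+C_\Omega D\alpha^{1/4}},\qquad\|\nabla(y^k-y^*)\|\le C_\Omega\,(D+\alpha^{-1/2})\,R^{k-1}\|p^*\|_a.$$

*Proof.* Conditions (3.2) and (c) are invariant under a translation of the sites, so we may assume $|x_j|\le D$. Let $\mu_\Pi$ be the common value in (c), so that $|\mu_\Pi|\le D$.

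For each side $\Pi$, choose a smooth function $\eta_\Pi$ on the unit sphere that equals $1$ at $\pm\nu_\Pi$ and $0$ at $\pm\nu_{\Pi'}$ for all sides $\Pi'$ not parallel to $\Pi$. The function $\Phi_\Pi(v):=(v\cdot\nu_\Pi)\,\eta_\Pi(v/|v|)$, with $\Phi_\Pi(0)=0$, is Lipschitz on $\mathbb R^d$. Let $L_\Pi$ be the affine function that equals $1$ on $\Pi$ and $0$ on the opposite supporting hyperplane of $\Omega$. These objects depend only on $\Omega$. For $q\in W$, define

$$z:=\sum_\Pi\mu_\Pi L_\Pi\,\Phi_\Pi(\nabla q)-x_j\cdot\nabla q\qquad\text{in }\Omega_j.$$

The sum belongs to $H^1(\Omega)$, so $[z]=\sigma\partial_nq$ by (3.2). On a side $\Pi$ we have $\nabla q=(\partial_\nu q)\nu_\Pi$, and both the sum and $x_j\cdot\nabla q$ equal $\mu_\Pi\partial_\nu q$. Hence $z\in X$, and

$$\|z\|\le C_\Omega D\|\nabla q\|,\qquad\|\nabla z\|\le C_\Omega D\|\Delta q\|.$$

Using this lifting in (3.1), together with Lemma 2.3, gives the second estimate. By (2.3),

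$$b(q,q)=(\nabla z,\nabla q)+(z,\Delta q)\le C_\Omega D\|\nabla q\|\,\|\Delta q\|.$$

Since $\|\nabla q\|^2\le\|q\|\|\Delta q\|\le\frac12\sqrt\alpha\,a(q,q)$, we obtain $\kappa\le C_\Omega D\alpha^{1/4}$. ∎

For example, take a Voronoi decomposition with generators $v_j\in\overline\Omega$ satisfying (c), and choose $\rho_{ij}=\rho_0/|v_i-v_j|$. These are the weights of two-point finite volume schemes. Then $x_j=v_j/\rho_0$ and $D\le\operatorname{diam}(\Omega)/\rho_0$. With these penalties, the estimates are independent of the number, the sizes and the aspect ratios of the subdomains.

## 4. Finite element iterates.

The discrete subproblems always have solutions. We now determine how they behave under mesh refinement.

Let $\mathcal T_h$, $h<1$, be shape regular, quasi-uniform, conforming triangulations that resolve the subdomains. Let $X_h\subset X$ consist of the functions that are affine on each element, and put $V_h:=X_h\cap H^1_0(\Omega)$. The discrete iterates $(y_h^k,u_h^k,\lambda_h^k)$ are defined by (2.1) and (2.2), with $\mathcal A$ replaced by

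$$\mathcal A_h:=\{(y,u)\in X_h\times L^2(\Omega):\ (\nabla y,\nabla v)=(f+u,v)\ \ \forall v\in V_h\}.$$

The control need not be discretized, since the optimal one lies in $V_h$. In this section and in Appendix B, constants may also depend on the data, on $k$ and on the function $q$ in Lemma 4.2, but not on $h$. For $q\in W\cap W^{2,s}(\Omega)$, put

$$\beta(q):=\sum_E\frac1{\theta_E}\|N_E\cdot\nabla q\|^2_{L^2(E)}.$$

**Theorem 4.1.** *Let $\rho$ be bounded and $y_d\in L^s(\Omega)$. For each $k\ge1$, the discrete and the relaxed iterates satisfy*

$$\|y_h^k-y^k\|+\|u_h^k-u^k\|+\|\lambda_h^k-\lambda^k\|_\Gamma\lesssim h^{1/2}, \tag{4.1}$$

$$\|\nabla y_h^k\|=\big(B_k|\log h|\big)^{1/2}+O(1),\qquad B_k:=\beta(p^k-p^{k-1}). \tag{4.2}$$

*Moreover, $B_k=0$ if and only if (2.1) has a solution for $\lambda=\lambda^{k-1}$.*

The proof rests on a discrete version of Lemma 3.3, which is proved in Appendix B.

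**Lemma 4.2.** *For $q\in W\cap W^{2,s}(\Omega)$ there are $z_h\in X_h$ such that*

$$\|[z_h]-\sigma\partial_nq\|_\Gamma\lesssim h^{1/2},\qquad\|\nabla z_h\|=\big(\beta(q)|\log h|\big)^{1/2}+O(1),$$

*and $|(\nabla z_h,\nabla v)|\lesssim\|\nabla v\|$ for all $v\in H^1_0(\Omega)$.*

*Proof of Theorem 4.1.* The last claim follows from (2.7) and Lemmas 2.2 and 3.3(ii).

*Step 1: Two estimates for discrete states.* Let $y\in X_h$ and $w\in L^2(\Omega)$ satisfy $(\nabla y,\nabla v)=(w,v)$ for all $v\in V_h$. Nodal averaging gives $\bar y\in V_h$ with $\|\nabla(y-\bar y)\|\lesssim h^{-1/2}\|[y]\|_\Gamma$, see [13, Theorem 2.2]. Testing with $\bar y$ yields

$$\|\nabla y\|\lesssim h^{-1/2}\|[y]\|_\Gamma+\|w\|. \tag{4.3}$$

For $q\in W$ with nodal interpolant $q_h\in V_h$, (2.3) and (4.3) give

$$\begin{aligned}|-(y,\Delta q)+\langle[y],\partial_nq\rangle-(w,q)|&=|(\nabla y,\nabla(q-q_h))-(w,q-q_h)|\\&\lesssim h^{1/2}\big(\|[y]\|_\Gamma+\|w\|\big)\|\Delta q\|.\end{aligned} \tag{4.4}$$

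*Step 2: A comparison state.* Take $z_h$ from Lemma 4.2 for $q=p^{k-1}-p^k$. Choose $v_h\in V_h$ such that $\tilde y:=z_h+v_h$ satisfies $(\tilde y,u^k)\in\mathcal A_h$. The last property in Lemma 4.2 gives $\|\nabla v_h\|\lesssim1$. Therefore

$$\|\nabla\tilde y\|=\big(B_k|\log h|\big)^{1/2}+O(1),\qquad\|[\tilde y]-\varphi^k\|_\Gamma\lesssim h^{1/2}. \tag{4.5}$$

Comparing (4.4) for $\tilde y$ with (2.4) for $y^k$, we also find $\|\tilde y-y^k\|\lesssim h^{1/2}$.

*Step 3: Comparison.* Put $\delta y:=y_h^k-\tilde y$, $\delta u:=u_h^k-u^k$ and

$$\epsilon^2:=\|\delta y\|^2+\alpha\|\delta u\|^2+\langle\rho[\delta y],[\delta y]\rangle.$$

Step 1 applies to the pair $(\delta y,\delta u)$, which is an admissible variation in $\mathcal A_h$. Discrete optimality gives

$$(y_h^k-y_d,\delta y)+\alpha(u_h^k,\delta u)+\langle\lambda_h^{k-1}+\rho[y_h^k],[\delta y]\rangle=0.$$

By (2.6) and (4.4),

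$$\begin{aligned}&(y^k-y_d,\delta y)+\alpha(u^k,\delta u)+\langle\lambda^{k-1}+\rho\varphi^k,[\delta y]\rangle\\&\qquad=(\delta y,\Delta p^k)+(\delta u,p^k)-\langle[\delta y],\partial_np^k\rangle=O(h^{1/2}\epsilon).\end{aligned}$$

Subtracting and using Step 2, we obtain $\epsilon\lesssim h^{1/2}+\|\lambda_h^{k-1}-\lambda^{k-1}\|_\Gamma$. Since $\lambda_h^0=\lambda^0$ and

$$\lambda_h^k-\lambda^k=\lambda_h^{k-1}-\lambda^{k-1}+\rho\,([y_h^k]-\varphi^k),$$

induction on $k$ gives $\epsilon\lesssim h^{1/2}$ and (4.1). Then $\|\nabla\delta y\|\lesssim1$ by (4.3), and (4.2) follows from (4.5). ∎

By (4.1) and Lemma 2.3, the $L^2$ error after $k$ steps obeys the same geometric bound up to $O(h^{1/2})$, whether or not the decomposition is balanced. The defect is visible in the gradients. By Theorems 3.2 and 4.1, each discrete iterate stays bounded in the broken $H^1$ norm as $h\to0$, for all $f\in L^2(\Omega)$ and $y_d\in L^s(\Omega)$, if and only if the decomposition is balanced.

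## 5. Conclusions.

At the continuous level, the penalties of the decompose-then-optimize method cannot be chosen independently of the geometry. The iteration exists for all data exactly when their reciprocals are tensions in equilibrium. One can therefore use a power diagram aligned with the boundary and take the penalties that it dictates. Alternatively, one can keep any polyhedral decomposition and let the penalty blow up at the junctions.

Our results concern convex domains, piecewise flat interfaces and exact solves with fixed penalties. They do not exclude that the inexact adaptive version in [8, Algorithm 2.1] converges on unbalanced decompositions, and they do not address the cost of solving the subproblems.

## Appendix A. Proof of Lemma 3.3.

*Step 1: A partition of unity.* Let $\Lambda_v$ be the hat function of the vertex $v$ of $\mathcal T_0$. If $d=2$, put $\chi_E:=\Lambda_E$ and $\ell:=1$. If $d=3$, let $\ell$ be the distance to the set of vertices, and for an edge $E=[v,v']$ put

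$$m_E:=\min(\Lambda_v,\Lambda_{v'}),\qquad\chi_E:=m_E\Big/\sum_{E'}m_{E'}.$$

The denominator is at least the second largest barycentric coordinate, which is $\gtrsim\ell$. In both dimensions,

$$0\le\chi_E\le1,\qquad\sum_E\chi_E=1,\qquad|\nabla\chi_E|\lesssim1/\ell.$$

Moreover, $\chi_E=1$ in the relative interior of $E$, and $\chi_E=0$ on every simplex that does not contain $E$. On the simplices that contain $E$, we have $\operatorname{dist}(\cdot,E)\lesssim r$.

Hardy's inequality $\|v/\ell\|_{L^t}\lesssim\|v\|_{W^{1,t}}$ holds for $2\le t<3$ on each simplex. So multiplication by $\chi_E$ is bounded on $W^{1,t}(\Omega)$ and on $X$. We extend such products by zero to the wedge $\{0<\theta<\theta_E\}$, which creates no new jumps. For a function $w$ that is $H^1$ on this wedge, the bound $\operatorname{osc}_\theta w\le\int_0^{\theta_E}|\partial_\theta w|\,d\theta$ gives

$$\|r^{-1}\operatorname{osc}_\theta w\|_{L^2}\lesssim\|\nabla w\|_{L^2}. \tag{A.1}$$

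*Step 2: An explicit lifting.* Extend each $\sigma_l$, and hence $N_E$, to a bounded Lipschitz function on $\mathbb R^d$. For $q\in W$, define

$$G_E:=\chi_EN_E\cdot\nabla q\in H^1(\Omega),\qquad z_E:=\frac\theta{\theta_E}G_E-\chi_E\sum_{l:\ \theta_l<\theta}\sigma_l\,n_l\cdot\nabla q.$$

The function $z_E$ vanishes at $\theta=0$, at $\theta=\theta_E$, and on the simplices that do not contain $E$. It thus vanishes on $\partial\Omega$ and jumps only across $\Gamma$, where $[z_E]=\chi_E\sigma\partial_nq$. Differentiating between the faces gives

$$\Big\|\nabla z_E-\frac{G_E}{\theta_E\,r}\,e_\theta\Big\|\lesssim\|\Delta q\|. \tag{A.2}$$

If $G_E/r\in L^2$ for all $E$, then $z:=\sum_Ez_E$ belongs to $X$, with $[z]=\sigma\partial_nq$ and $\|\nabla z\|\lesssim\|\Delta q\|+\sum_E\|G_E/r\|$.

Conversely, let $y\in X$ satisfy $[y]=\sigma\partial_nq$. The function

$$w:=\chi_E\Big(y+\sum_{l:\ \theta_l<\theta}\sigma_l\,n_l\cdot\nabla q\Big)$$

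has no jumps for $0<\theta<\theta_E$, so it is $H^1$ on the wedge. The traces of $\chi_Ey$ at $\theta=0$ and $\theta=\theta_E$ agree, both being zero if $E\subset\partial\Omega$. Hence $G_E|_{\theta=\theta_E}=w|_{\theta=\theta_E}-w|_{\theta=0}$, and $|G_E|\le\operatorname{osc}_\theta w+\operatorname{osc}_\theta G_E$. With (A.1), we have shown that

$$\sigma\partial_nq\in[X]\iff G_E/r\in L^2\ \text{ for all }E. \tag{A.3}$$

*Step 3: Proof of* (i). We show that $\|G_E/r\|\lesssim\|\Delta q\|$. At an interior junction, $N_E$ is Lipschitz and vanishes on $E$. So $|N_E|\lesssim r$ on the support of $\chi_E$, and the bound follows.

Now let $E\subset\partial\Omega$, and let $e$ be a unit vector tangent to a side that contains $E$. The function $\chi_E\,e\cdot\nabla q$ vanishes on one wall of the wedge, so (A.1) gives $\|\chi_E\,e\cdot\nabla q/r\|\lesssim\|\Delta q\|$. At a corner junction such vectors $e$ span $\mathbb R^d$, and we are done. At a boundary junction they account for the tangential part of $N_E$, and the normal part satisfies $|N_E\cdot\nu|\lesssim r$ on the support of $\chi_E$ by balance.

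*Step 4: Proof of* (ii). If $q\in W^{2,s}(\Omega)$, then $\chi_E\nabla q$ is $W^{1,s}$ on the wedge. We apply Morrey's inequality in the two-dimensional sections $\xi=\text{const}$. It provides a function $M\in L^s(\mathbb R)$ with bounded support, or a constant if $d=2$, such that

$$|\chi_E\nabla q|+|G_E|+|z_E|\le M(\xi),\qquad|G_E-G_E^0(\xi)|\le M(\xi)\,r^{1-2/s}. \tag{A.4}$$

Here $G_E^0$ is the trace of $G_E$ on the axis. It equals $N_E\cdot\nabla q$ on $E$ and zero elsewhere. As $\int_0^1r^{-1}dr=\infty$, (A.4) shows that $G_E/r\in L^2$ if and only if $G_E^0=0$. We conclude with (A.3). ∎

## Appendix B. Proof of Lemma 4.2.

We keep the notation of Appendix A and write $r_E$ for the radial coordinate around $E$.

*Step 1: Smoothing the vortex cores.* Define

$$z^h:=\sum_E\min\Big(1,\frac{r_E^2}{h^2}\Big)z_E,\qquad U_E:=\frac{G_E}{\theta_E}\,\frac{r_E\,e_\theta}{\max(r_E,h)^2},\qquad U:=\sum_EU_E.$$

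Each cutoff differs from one only for $r_E<h$, where its gradient is $O(1/h)$. By (A.2) and (A.4), $z^h\in X$ and

$$\|\nabla z^h-U\|\lesssim1,\qquad\|[z^h]-\sigma\partial_nq\|_\Gamma\lesssim h^{1/2}. \tag{B.1}$$

*Step 2: Properties of $U$.* We claim that $U\in H^1(\Omega)^d$ and

$$h\|\nabla U\|\lesssim1,\qquad|(U,\nabla v)|\lesssim\|\nabla v\|\ \ \forall v\in H^1_0(\Omega),\qquad\|U\|^2=\beta(q)|\log h|+O(1). \tag{B.2}$$

Since $r_Ee_\theta$ is an affine field, $|\nabla U_E|\lesssim|\nabla G_E|/h+M/\max(r_E,h)^2$. This gives the first bound.

For the second, extend $v$ by zero, so that $\int_0^{\theta_E}\partial_\theta v\,d\theta=0$. Let $\bar G_E$ be the angular mean of $G_E$. Integrating over the wedge and using (A.1), we get

$$\theta_E\,|(U_E,\nabla v)|=\Big|\int\frac{(G_E-\bar G_E)\,\partial_\theta v}{\max(r_E,h)^2}\,dx\Big|\le\Big\|\frac{G_E-\bar G_E}{r_E}\Big\|_{L^2}\|\nabla v\|\lesssim\|\nabla v\|.$$

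For the third, (A.4) gives $|G_E^2-(G_E^0)^2|\le2M^2r_E^{1-2/s}$, and hence

$$\|U_E\|^2=\frac{\|G_E^0\|_{L^2(E)}^2}{\theta_E}\int_0^{\operatorname{diam}\Omega}\frac{r^3\,dr}{\max(r,h)^4}+O(1)=\frac{\|G_E^0\|^2_{L^2(E)}}{\theta_E}|\log h|+O(1).$$

It remains to bound the cross terms. Two distinct junctions are disjoint or, if $d=3$, meet in a vertex at a positive angle. So $r_E+r_{E'}\gtrsim\ell$ on the common support of $\chi_E$ and $\chi_{E'}$, and

$$|U_E||U_{E'}|\lesssim\frac{|G_E|}{r_E}\,\frac{|G_{E'}|}\ell+\frac{|G_E|}\ell\,\frac{|G_{E'}|}{r_{E'}}.$$

We have $G_E/r_E\in L^{s'}$ by (A.4), because $s'<2$, and $G_E/\ell\in L^s$ by Hardy's inequality. The cross terms are therefore $O(1)$, which proves (B.2).

*Step 3: Interpolation.* Let $z_h\in X_h$ be the Scott-Zhang interpolant [18] of $z^h$, taken in each subdomain so as to preserve the zero trace on $\partial\Omega$. This operator reproduces affine functions. On an element $K$ with patch $\omega_K$ in its subdomain, its local error estimate thus gives

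$$h^{-1}\|z^h-z_h\|_{L^2(K)}+\|\nabla(z^h-z_h)\|_{L^2(K)}\lesssim\inf_{c\in\mathbb R^d}\|\nabla z^h-c\|_{L^2(\omega_K)}.$$

By Poincaré's inequality, the right-hand side is $\lesssim\|\nabla z^h-U\|_{L^2(\omega_K)}+h\|\nabla U\|_{L^2(\omega_K)}$. Summing the squares and using (B.1) and (B.2), we obtain

$$h^{-1}\|z^h-z_h\|+\|\nabla(z^h-z_h)\|\lesssim1.$$

The scaled trace inequality then gives $\|[z^h-z_h]\|_\Gamma\lesssim h^{1/2}$. By (B.1), $z_h$ has the required jump and satisfies $\|\nabla z_h-U\|\lesssim1$. The other two claims follow from (B.2). ∎
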